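# Ultrametric Cluster Hierarchies: One Pigeonhole Gets Them All

Claude

*Autonomous unpublished manuscript*

## Abstract

Draganov, Weber, Jørgensen, Beer, Plant and Assent showed that, in a relaxed ultrametric, optimal $k$-center and $(k,z)$-clustering solutions for every $k$ can be found in the time needed to sort $n$ numbers, and that the resulting partitions form a hierarchy. We give a short, self-contained proof of their full theorem. We attach an interval to each node of the tree and collect the intervals of the nodes with no center below them. The total length of these intervals determines the $(k,z)$-cost, and the length of their union determines the $k$-center cost. One application of the pigeonhole principle then proves optimality for both objectives and all $k$.

## 1 Introduction

Center-based clustering is NP-hard in general metric spaces, and optimal solutions for different numbers of centers need not be nested. Both difficulties disappear in an ultrametric. Draganov et al. [4, Theorem 4.2] proved that, for each of $k$-center, $k$-median and $k$-means, one pass over the tree followed by one sort produces a hierarchy of optimal solutions.

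Their proof first analyzes farthest-first traversal for $k$-center. It then reduces $(k,z)$-clustering to $k$-center through five lemmas. These show that optimal centers stay optimal in subtrees, that they can be computed quickly, that their cost-decreases form a second relaxed ultrametric, that these decreases grow towards the root, and, by an exchange argument, that choosing them greedily is optimal.

**Our results.** We replace both halves of this argument by one count. For each $t\ge 0$, we exhibit disjoint subtrees of which the $i$-th contains the $i$-th leaf in the sorted order. No $k$ centers can meet more of these subtrees than the first $k$ leaves do, and the cost is a monotone function of the numbers of subtrees missed. The proof needs no exchange argument, optimal-substructure lemma or auxiliary ultrametric, and ties in the algorithm may be broken arbitrarily. The hierarchy is independent of optimality: *every* ordering of the centers produces one.

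## 2 Related Work

The theorem and, in substance, the algorithm are due to earlier authors. Our contribution is the analysis. None of the results below is assumed in our proofs.

**Center-Based Clustering.** Mendel and Naor [8] solve $k$-median in ultrametrics by dynamic programming. Cohen-Addad et al. [2] obtain nested optimal $k$-median solutions in hierarchically well-separated trees, and Beer et al. [1] solve $k$-center in the density-connectivity ultrametric. The closest work is [4], which generalizes the last two. Our algorithm follows the score-and-sort scheme of [2, 4]. In particular, for $(k,z)$-clustering our number $b(v)$ is the cost-decrease of [4], computed by a different recurrence. For $k$-center, our count is the familiar packing bound, as in Gonzalez [7]. The point is that the same bound also solves the sum objectives once the levels are chosen correctly.

**Edge Lengths in Trees.** Charging each edge for the points that must cross it is standard in optimal transport on trees [5]. Here, it turns $(k,z)$-clustering into maximizing phylogenetic diversity [6] on a reweighted tree. Steel [12] and Pardi and Goldman [9] proved that greedy selection solves that problem. A proof along this route would still need their exchange argument, a reduction from greedy selection to sorting, and a treatment of $k$-center. Our Lemma A.1 does the optimization work of all three.

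**Merge Trees.** Cutting a tree into longest paths is the elder rule of persistent homology [3, 10]. It is known there that the paths longer than a threshold correspond to the leaves of the tree trimmed at that threshold [11, Section 2.4]. The first half of the proof of Lemma A.1 is a discrete form of this correspondence.

## 3 Ultrametrics and Tree Representations

We work in the setting of [4].

**Definition 3.1.** A *relaxed ultrametric* on a set $L$ is a symmetric function $d:L\times L\to\mathbb R_{\ge0}$ with $d(x,w)\le\max(d(x,y),d(y,w))$ for all $x,y,w\in L$. Self-distances may be positive.

We use two standard consequences:

$$d(x,x)\le d(x,y),\qquad\text{and}\qquad d(x,y)<d(x,w)\ \Longrightarrow\ d(y,w)=d(x,w). \tag{1}$$

The first is the case $w=x$ of the definition. For the second, the definition forces $d(x,w)\le d(y,w)$, and it also gives $d(y,w)\le\max(d(y,x),d(x,w))=d(x,w)$.

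**Definition 3.2.** An *LCA-tree* for $(L,d)$ is a rooted tree $T$ with leaf set $L$ and a value $d(v)\ge0$ at each node, such that $d(x,y)=d(x\vee y)$ for all leaves $x,y$. Here $x\vee y$ is the lowest common ancestor.

As in [4], the input is an LCA-tree with $n$ leaves and $O(n)$ nodes, whose values are non-decreasing towards the root. (Both properties are automatic once nodes with a single child, which are never LCAs of leaves, are removed.) We write $p(v)$ for the parent of $v$ and $L_v$ for the leaves in the subtree of $v$. Every node counts as its own ancestor.

## 4 Center-based Clustering in Ultrametrics

For a nonempty set of centers $\mathbf C\subseteq L$, let $d(x,\mathbf C)=\min_{c\in\mathbf C}d(x,c)$. The *$(k,z)$-clustering* and *$k$-center* problems ask for $k$ centers minimizing, respectively,

$$\mathrm{Cost}_z(\mathbf C)=\sum_{x\in L}d(x,\mathbf C)^z,\qquad \mathrm{Cost}_\infty(\mathbf C)=\max_{x\in L}d(x,\mathbf C).$$

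**Definition 4.1.** Partitions $\mathcal P_1,\dots,\mathcal P_n$ of $L$ form a *cluster hierarchy* if $\mathcal P_1=\{L\}$ and each later $\mathcal P_k$ arises from $\mathcal P_{k-1}$ by splitting one cluster into two nonempty parts.

A leaf often has several closest centers, so a consistent assignment rule is needed, as it is in [4]. Given centers $c_1,\dots,c_k$, we assign each center to itself and every other leaf to its closest center of smallest index. By (1), every leaf is then assigned to a closest center.

As in [4], arithmetic operations have unit cost, and $\texttt{Sort}(n)=\Omega(n)$ is the time to sort $n$ numbers, up to constant factors.

**Theorem 4.2** (Draganov et al. [4]). *Suppose a relaxed ultrametric on $n$ points is given by an LCA-tree. Fix either the $k$-center objective or the $(k,z)$-clustering objective for a positive integer $z$. In $\texttt{Sort}(n)$ time, one can order the points as $c_1,\dots,c_n$ so that $\mathbf C_k=\{c_1,\dots,c_k\}$ is optimal for every $k\in[n]$. The closest-center partitions of $\mathbf C_1,\dots,\mathbf C_n$ form a cluster hierarchy.*

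The algorithm gives each node $v$ an interval $I(v)=[a(v),b(v))$ and a representative leaf $\mathrm{rep}(v)\in L_v$. It breaks all ties arbitrarily.

> **Algorithm 1** (`IntervalSort`)
>
> For each node $v$, visiting children before parents:
>
> 1. If $v$ is a leaf, set $a(v)=0$ and $\mathrm{rep}(v)=v$. Otherwise, take a child $u$ with the largest $b(u)$, and set $a(v)=b(u)$ and $\mathrm{rep}(v)=\mathrm{rep}(u)$.
> 2. If $v$ is the root, set $b(v)=\infty$. Otherwise, set
> $$b(v)=\begin{cases}a(v)+|L_v|\,\big(d(p(v))^z-d(v)^z\big)&\text{for $(k,z)$-clustering,}\\ d(p(v))&\text{for $k$-center.}\end{cases}$$
> 3. Set $\mathrm{key}(\mathrm{rep}(v))=b(v)$, overwriting any earlier value.
>
> Return the leaves $c_1,\dots,c_n$ in order of non-increasing key.

**Proof Overview.** Call a node $v$ *missed* by $\mathbf C$ if $L_v\cap\mathbf C=\emptyset$. For $t\ge 0$, define

$$m_t(\mathbf C)=\#\{v:\ t\in I(v)\text{ and $v$ is missed by }\mathbf C\}.$$

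Lemma A.1 shows that $\mathbf C_k$ minimizes $m_t$ for all $t$ at once. Lemma A.2 writes each cost as a monotone function of these counts. Lemma A.3 derives the hierarchy from (1). Appendix A contains the complete proofs.

For an example, take a root of value $5$ with two children: $A$, of value $2$ with leaves $x_1,x_2,x_3$, and $B$, of value $1$ with leaves $x_4,x_5$. All leaves have value $0$. For $k$-median we obtain:

| Node | $x_1,x_2,x_3$ | $x_4,x_5$ | $A$ | $B$ | root |
|---|---|---|---|---|---|
| Interval | $[0,2)$ | $[0,1)$ | $[2,11)$ | $[1,9)$ | $[11,\infty)$ |
| Representative | itself | itself | $x_1$ | $x_4$ | $x_1$ |

The order is $x_1,x_4,x_2,x_3,x_5$, with keys $\infty,9,2,2,1$, and its prefixes cost $14,5,3,1,0$. The intervals containing $t=1.5$ belong to $x_1,B,x_2,x_3$. These four subtrees are disjoint, and each of the first four centers meets a new one.

## 5 Choosing a Partition

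The elbow method selects $k$ from the plot of the optimal cost against $k$. Our proof gives this plot in closed form.

**Corollary 5.1.** *The optimal $(k,z)$-clustering cost is $\sum_{x\in L}d(x)^z+\sum_{j>k}\mathrm{key}(c_j)$. In particular, it is non-increasing and convex in $k$.*

The strict convexity stated in [4, Corollary 5.1] can fail when keys tie: three points at mutual distance $1$, with zero self-distances, have optimal costs $2,1,0$. This does not affect their main theorem.

## 6 Conclusions and Limitations

Center-based clustering in ultrametrics rests on the fact that $k$ points meet at most $k$ disjoint sets. The objective only determines which sets to count. As in [4], the running time assumes that the tree is given, and the solutions are returned implicitly as prefixes of one list.

## A Proofs for Sections 4 and 5

For $k$-center, every child $u$ of an internal node $v$ has $b(u)=d(v)$, so $a(v)=d(v)$. Since values are non-decreasing towards the root, Algorithm 1 therefore ensures, for either objective and every non-root node $v$, that

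$$a(v)\le b(v)\le a(p(v)). \tag{2}$$

### A.1 Counting Missed Nodes

**Lemma A.1.** *For every $t\ge0$ and every set $\mathbf C$ of $k$ leaves, $m_t(\mathbf C_k)\le m_t(\mathbf C)$.*

*Proof.* The nodes represented by a leaf $x$ form a path going up from $x$. The first interval on this path starts at $0$, and each later one starts where the previous one ends. These intervals thus partition $[0,\mathrm{key}(x))$. The leaves with key greater than $t$ form a prefix $c_1,\dots,c_N$ of the order. Hence exactly $N$ nodes have $t$ in their interval, and we can name them $v_1,\dots,v_N$ so that $c_i=\mathrm{rep}(v_i)\in L_{v_i}$.

By (2), the interval of a node is disjoint from those of its proper ancestors. So no $v_i$ is an ancestor of another, and $L_{v_1},\dots,L_{v_N}$ are disjoint. Any $k$ centers meet at most $\min(k,N)$ of these sets, while $\mathbf C_k$ meets the first $\min(k,N)$. ∎

### A.2 From Counts to Costs

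**Lemma A.2.** *For every nonempty $\mathbf C\subseteq L$, using the intervals of the respective objective,*

$$\mathrm{Cost}_z(\mathbf C)=\sum_{x\in L}d(x)^z+\int_0^\infty m_t(\mathbf C)\,dt, \tag{3}$$

$$\mathrm{Cost}_\infty(\mathbf C)=\max\Big(\max_{x\in L}d(x),\ \ \mathrm{length}\{t\ge 0: m_t(\mathbf C)>0\}\Big). \tag{4}$$

*Proof.* Let $x=u_0,u_1,\dots$ be the path from a leaf $x$ to the root, and let $u_j$ be its first node that is not missed. The missed ancestors of $x$ are exactly $u_0,\dots,u_{j-1}$. Also, $u_j$ is the lowest of the nodes $x\vee c$ with $c\in\mathbf C$, so $d(x,\mathbf C)=d(u_j)$.

For (3), telescope along the path:

$$d(x,\mathbf C)^z=d(x)^z+\sum_{i<j}\big(d(p(u_i))^z-d(u_i)^z\big).$$

Now sum over $x$. A missed node $v$ appears once for each leaf in $L_v$, so it contributes $b(v)-a(v)$ in total. The sum of these interval lengths is $\int_0^\infty m_t(\mathbf C)\,dt$.

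For (4), a center has no missed ancestors. If $x\notin\mathbf C$, its missed ancestors have the consecutive intervals $[0,d(u_1)),[d(u_1),d(u_2)),\dots$, ending at $d(u_j)$. Therefore

$$\{t\ge 0:m_t(\mathbf C)>0\}=\bigcup_{x\notin\mathbf C}\,[0,d(x,\mathbf C)).$$

This set has length $\max_{x\notin\mathbf C}d(x,\mathbf C)$, read as $0$ if $\mathbf C=L$. Since $d(x,\mathbf C)\ge d(x)$ for every leaf, with equality for centers, (4) follows. ∎

### A.3 Every Order Gives a Hierarchy

**Lemma A.3.** *For any ordering $c_1,\dots,c_n$ of $L$, the closest-center partitions $\mathcal P_1,\dots,\mathcal P_n$ of its prefixes form a cluster hierarchy.*

*Proof.* Clearly $\mathcal P_1=\{L\}$. For $k\ge2$, let $S$ be the cluster of $c_k$ in $\mathcal P_k$. By the assignment rule, leaves outside $S$ keep the center they had in $\mathcal P_{k-1}$, and $S$ contains no earlier center.

Each $x\in S\setminus\{c_k\}$ has $d(x,c_k)<d(x,c_i)$ for all $i<k$. By (1), $d(x,c_i)=d(c_k,c_i)$ for all $i<k$, so $x$ and $c_k$ had the same center in $\mathcal P_{k-1}$. Thus $S$ lies in a single cluster $Q$ of $\mathcal P_{k-1}$, and $\mathcal P_k$ splits $Q$ into $S$ and $Q\setminus S$. The first part contains $c_k$ and the second contains the center of $Q$. ∎

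### A.4 Proving Theorem 4.2 and Corollary 5.1

*Proof of Theorem 4.2.* Algorithm 1 makes one $O(n)$-time pass over $T$, during which the sizes $|L_v|$ are accumulated, and then sorts $n$ keys. By Lemma A.1, $\mathbf C_k$ minimizes every $m_t$ among sets of $k$ leaves. The right-hand sides of (3) and (4) are non-decreasing in these counts, so $\mathbf C_k$ is optimal. Lemma A.3 gives the hierarchy. ∎

*Proof of Corollary 5.1.* The proof of Lemma A.1 gives $m_t(\mathbf C_k)=\max(N-k,0)=\#\{j>k:\mathrm{key}(c_j)>t\}$. Substituting into (3) yields the formula. Monotonicity and convexity follow because the keys are nonnegative and sorted. ∎

**Remark (listing the splits).** The theorem does not require it, but the hierarchy itself can be written down in $O(n)$ further time. First merge every internal node with its parent if their values are equal, which changes no distance. Then compute $e(v)=\min\{i:c_i\in L_v\}$ bottom-up. For $k\ge2$, let $u$ be the highest node with $e(u)=k$, and let $i=e(p(u))<k$. We claim that step $k$ splits $L_u$ off the cluster of $c_i$.

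Indeed, a leaf outside $L_u$ is at least as close to $c_i$ as to $c_k$. If $x\in L_u\setminus\{c_k\}$, then $u$ is internal and $d(x,c_k)\le d(u)<d(p(u))=d(x,\mathbf C_{k-1})$. So the new cluster is $L_u$. Finally, the earlier centers closest to $c_k$ are exactly those in $L_{p(u)}$, and the first of them is $c_i$.
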